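# Connecting Noisy Samples in the Right Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether noisy samples of a closed plane curve can be connected in the order of the curve points that produced them. The curve has bounded length and local feature size at least 1. The $n$ points are drawn from a density bounded above and below, and each is moved along the normal by a uniform amount in $[-\delta,\delta]$, where $\delta\le 1/100$ is unknown. In the worst case over such curves, the threshold for recovering the exact order is $\delta=n^{-5/4}$, and an $O(n\log n)$-time algorithm reaches it. NN-crust and the traveling salesperson tour already fail when $\delta\gg n^{-3/2}$, and every algorithm confined to Delaunay edges fails when $\delta\gg n^{-4/3}$. For $n^{-2}\le\delta\le1/100$, the optimal worst-case expected number of inversions is $\Theta(\min\{n^{5/3}\delta^{4/3},\,n^{7/5}\delta^{2/5}\})$, and we attain it in polynomial time.

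## 1 Introduction

In combinatorial curve reconstruction, points on an unknown curve must be joined in the order in which the curve visits them. Without noise, this is well understood. The crust of Amenta, Bern, and Eppstein [4] and the NN-crust of Dey and Kumar [9] find the right polygon among the Delaunay edges of a dense sample. Bjerkevik [6] weakened the sampling condition to $\epsilon\le0.66$. Giesen [14] and Althaus and Mehlhorn [2] showed that the shortest tour through a dense sample is also correct.

With noise, the goal has been to approximate the curve instead. Cheng, Funke, Golin, Kumar, Poon, and Ramos [7] proposed a model in which each point moves by a uniform amount along the normal. They compute new points, prune them, and connect the remainder. Dey and Goswami [8] and Ohrhallinger and Wimmer [18] also recover a shape, not an order on all the samples.

The model of [7] has a feature that seems to have gone unused. A point that moves along the normal keeps its projection onto the curve. So the noise hides the order of the samples but does not destroy it, and the original combinatorial question still makes sense. *How much noise can be tolerated if the samples themselves must be connected correctly? Beyond that level, how many mistakes are unavoidable?*

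We answer both questions up to constant factors, in the worst case over curves of bounded length and local feature size at least 1, for noise amplitude $\delta\le1/100$. The table shows the results.

| Task | Noise amplitude |
|---|---|
| Exact order by NN-crust or the shortest tour | fails for $\delta\gg n^{-3/2}$ |
| Exact order from Delaunay edges | fails for $\delta\gg n^{-4/3}$ |
| Exact order by any algorithm | threshold at $n^{-5/4}$ |
| All but $o(n)$ successors correct, in expectation | possible exactly when $\delta=o(n^{-1/2})$ |
| Fewest inversions for fixed $\delta$ | $\Theta(n^{7/5})$ in expectation |

In particular, for $n^{-4/3}\ll\delta\ll n^{-5/4}$, the correct polygon can be found quickly although it is not a subgraph of the Delaunay triangulation.

The closest statistical results concern the curve and its tangents. Genovese, Perone-Pacifico, Verdinelli, and Wasserman [13] estimate the curve within Hausdorff distance $O((\ln n/n)^{2/3})$ under this noise. The proof of their accompanying lower bound takes the samples to be uniform over the noise band. In the model of [7], the samples are denser on the inner side of a bend, and our bound $n^{7/5}$ exploits this. Aamari and Levrard [1] prove a lower bound of order $(\delta/n)^{1/3}$ for tangent estimation when the noise distribution is not fixed. For small $\delta$, our hard curves have bumps of the same scale as theirs. Ordering problems are also studied as *seriation*, from similarity matrices [5, 16] or from point clouds by spectral methods [17, 21]. We know of no earlier threshold or optimal inversion bound for normal noise.

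Several of our tools are borrowed. The envelope below is formed by the centers of the empty disks that define the $\alpha$-hull [11], whose statistical accuracy was studied by Rodríguez-Casal [19]. Reading normals from centers of large empty balls goes back to [3, 8]. Our balance condition is a counting version of the self-consistency of principal curves [10, 15]. The lower bounds follow Assouad's method.

Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 states the theorems. After the preliminaries in Section 5, Sections 6–8 analyze the algorithm and Sections 9–10 prove the negative results. Section 11 completes the main proof, and Section 12 lists open problems.

## 2 Sampling and noise model

Let $F$ be a simple closed $C^1$ curve in the plane. The *local feature size* $f(x)$ is the distance from $x\in F$ to the medial axis. We assume that $f\ge1$, which makes the tangent Lipschitz, and we assume no further smoothness. Let $\gamma$ parametrize $F$ clockwise by arc length, with unit tangent $T$ and outward unit normal $N$. Write
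$$\langle\sigma,t\rangle=\gamma(\sigma)+tN(\sigma).$$
We call $\sigma$ the *position* and $t$ the *height* of this point.

The samples are $s_i=\langle\sigma_i,t_i\rangle$ for $1\le i\le n$. All the $\sigma_i$ and $t_i$ are independent. Each $\sigma_i$ has density $g$, and each $t_i$ is uniform in $[-\delta,\delta]$. Throughout,
$$1/\Lambda\le g\le\Lambda,\qquad 0<\delta\le1/100,$$
where $\Lambda\ge10$ is a fixed constant. In particular, the length $|F|$ is at most $\Lambda$. We call $(F,g)$ an *instance*. Our algorithm does not know $g$, $\Lambda$, or $\delta$.

This covers the single-curve model of [7], in which $\delta\le1/625$ and $g$ is the *locally uniform* density, proportional to $1/f$. Indeed, $1\le f\le|F|/2$, so that density lies between $2/|F|^2$ and $1/2$.

The *true order* is the clockwise cyclic order of the positions, and the *true polygon* joins consecutive samples. An algorithm returns a cyclic order. We read both orders starting from $s_1$, and call a pair of samples an *inversion* if the two lists disagree on it. A sample has a *wrong successor* if it is followed by different samples in the two cyclic orders.

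## 3 Algorithm

The algorithm has three steps. Let $R=1/10$.

**ENVELOPE:** Remove from the plane the open disks of radius $R$ centered at the samples. Let $E$ be the unbounded component of what remains. We call $\partial E$ the *envelope*. If it is not a simple closed curve, return any order. The *pole* $c(p)$ of a point $p$ is a point of $E$ nearest to $p$. Set
$$\mathit{depth}(s)=\|s-c(s)\|-R,\qquad \Delta=\tfrac12\max_i\mathit{depth}(s_i).$$

**SLIDING:** If $\Delta<n^{-2/7}$, set $z_i=s_i$ for all $i$. Otherwise, replace each $s_i$ by a point $z_i$ as described below.

**SORTING:** Sort the $z_i$ by the clockwise order of their poles along the envelope. Sort points with a common pole counterclockwise around that pole. Return the corresponding order of the samples.

SLIDING moves every sample along an estimate of its normal to a nearly common height. Let $W=(\Delta^4/n)^{1/5}$ and $A=W/\Delta$. A sample $s$ is processed as follows.

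**FRAME:** Let the $y$-axis pass through $s$ and point toward $c(s)$. Place the origin so that $c(s)=(0,R+\Delta)$, and take right-handed coordinates. Define
$$B=[-4W,4W]\times[-\Delta/2,\Delta/2],\qquad I^\pm=\{x:|x\mp2W|\le W\},$$
$$B^\pm=\{(x,y):|x\mp2W|\le W/2,\ 0<y\le2\Delta\}.$$

**BALANCED LINES:** For $|x|\le3W$ and $|b|\le A$, let $\mathit{line}(x,b)$ pass through $(x,0)$ in direction $(b,\sqrt{1-b^2})$. Among the samples in $B$ to the left of this line, subtract the number with $y<0$ from the number with $y>0$. Call the result $\mathit{balance}(x,b)$. It is nondecreasing in $b$.

Take an evenly spaced grid in $[-3W,3W]$ that includes both ends and has spacing between $1/(2n)$ and $1/n$. For each grid point $x$ and integer $k\in[-n,n]$, set
$$b_k(x)=\inf\{b\in[-A,A]:\mathit{balance}(x,b)\ge k\},$$
or $b_k(x)=A$ if the set is empty. At other $x$, use the value at the nearest grid point.

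**LEVELING:** Let $\tau_k(x)=\int_0^xb_k$ and
$$M_k^\pm=\max_{\text{samples }p\in B^\pm}\ \min_{x\in I^\pm}\big(\tau_k(x)+\|p-(x,0)\|\big).$$
Let $k^*$ be the smallest $k$ with $M_k^+\ge M_k^-$. Choose the grid point $x$ for which $\mathit{line}(x,b_{k^*}(x))$ is nearest to $s$, and return $z=(x,0)$. If $B^+$ or $B^-$ has no sample, or no $k$ qualifies, return the origin.

## 4 Overview of analysis

Define
$$\Phi=\min\{n^{5/3}\delta^{4/3},\ n^{7/5}\delta^{2/5}\}.$$
Hidden constants depend only on $\Lambda$, and $n$ is assumed to be large in terms of $\Lambda$.

**Main Theorem.** *In the model of Section 2, the following hold.*

1. *On every instance, the expected numbers of inversions and of wrong successors made by our algorithm are $O(\Phi+1/n)$. The algorithm runs in polynomial time, and in $O(n\log n)$ time if $\delta<n^{-2/7}$.*
2. *Let $\delta\ge n^{-2}$. In the worst case over instances, every algorithm makes $\Omega(\Phi)$ inversions and $\Omega(\min\{n,\Phi\})$ wrong successors in expectation.*
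3. *If $\delta n^{5/4}\to0$, our algorithm returns the true order with probability tending to 1. If $\delta n^{5/4}\to\infty$, the worst-case probability that any algorithm does so tends to 0.*

*The lower bounds hold for locally uniform sampling, and for randomized algorithms that know $\delta$.*

The second result holds on every instance, including a circle.

**Theorem 4.1.** *In the model of Section 2, the following hold with probability tending to 1.*

1. *If $\delta n^{3/2}\to\infty$, the true polygon is not a shortest tour, and some sample is not adjacent in it to its nearest neighbor. In particular, NN-crust fails.*
2. *If $\delta n^{4/3}\to\infty$, some edge of the true polygon belongs to no Delaunay triangulation of the samples.*

Here is the idea of the Main Theorem. An angular error $\theta$ in the normals can confuse two samples whose positions differ by about $\delta\theta$. There are about $n^2\delta\theta$ such pairs.

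The direction from a sample to its pole has error about $(\delta/n)^{1/3}$. A larger error would leave a sizable part of the noise band empty. This gives the first term of $\Phi$.

For larger $\delta$, the interior of the band gives better information. Between two true normals, two adjacent horizontal strips of equal width have equal probability. So all true normals in a window have nearly the same balance, and only one unknown number $k$ remains. A wrong $k$ tilts the estimated curve. LEVELING detects the tilt, because the highest samples on the left and on the right must have nearly the same height. In a window of width $w$, counting contributes an error $\sqrt{nw}/(n\delta)$ and leveling contributes $\delta/(nw^2)$. Equating them gives the second term of $\Phi$.

## 5 Notations and preliminaries

We use the scales
$$h=\max\{(\delta/n)^{1/3},1/n\},\qquad w=\max\{h,(\delta^4/n)^{1/5}\},\qquad\theta=\frac{\delta}{nw^2},\qquad\lambda=h\ln^2n.$$
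For $\delta\ge n^{-2}$, we have $\theta=\min\{h,(n\delta)^{-3/5}\}$ and $\Phi=n^2\delta\theta$. The two expressions for $w$ agree at $\delta=n^{-2/7}$.

Let $t(p)$ be the signed distance from $p$ to $F$, positive outside. We use these standard consequences of $f\ge1$ [12].

- The functions $T$, $N$, and $t$ are 1-Lipschitz, and $t(\langle\sigma,-1\rangle)=-1$.
- Each point $p$ with $|t(p)|\le1/2$ has a unique position $\sigma(p)$.
- In this region, $dt=N\cdot dp$ and $d\sigma=T\cdot dp/J$ along paths, and the area element is $J\,d\sigma\,dt$, where $|J-1|\le|t|$. In particular, $\sigma$ is locally 2-Lipschitz.
- For $0\le\alpha\le1/2$, the set $\{t\ge\alpha\}$ is the closed exterior of a simple closed curve.

Thus a sample has planar density $\Theta(1/\delta)$ throughout the *band* $\{|t|\le\delta\}$. The next two lemmas are proved in the appendix.

**Lemma 5.1.** *Let $|t|,|t'|\le1/5$, let $\ell=|\sigma'-\sigma|\le1/2$, and let $v=\langle\sigma',t'\rangle-\langle\sigma,t'\rangle$. Then $\|v\|\le1.2\ell$ and $|v\cdot N(\sigma)|\le0.6\ell^2$. The product $v\cdot T(\sigma)$ has the sign of $\sigma'-\sigma$ and magnitude at least $\ell/2$. Moreover,*
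$$\|\langle\sigma',t'\rangle-\langle\sigma,t\rangle\|^2\le(t'-t)^2+2\ell^2.$$

**Lemma 5.2.** *Let $p$ lie in the band, and let $r=\|c-p\|\in[0.09,0.12]$. Let $\alpha$ be the angle between $c-p$ and $N(\sigma(p))$. Then $t(c)\le t(p)+r-\alpha^2/64$. Every point of the segment $pc$ has position within $\alpha/4$ of $\sigma(p)$.*

We also need the following bound for classes of finite VC dimension [20, Sections 2.6 and 2.14].

**Lemma 5.3.** *Draw $k$ points independently from any planar distribution. Over all intersections of four open or closed half-planes, let $D$ be the supremum of the absolute difference between the number of points in the set and its expectation. Then $\mathbb E D^2=O(k)$.*

## 6 Envelope and poles

### 6.1 Empty caps

A *cap of size $\ell$* is the set of points of the band whose positions lie in an interval of length $\ell$ and whose heights are at least $\delta-\ell^2$. Let $V(\sigma)$ be the supremum of the sizes $\ell\le1$ of caps that contain no sample and whose intervals lie in $[\sigma-11\ell,\sigma+11\ell]$.

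The samples are *dense* if every cap of size $\lambda$ contains a sample and some sample has height at most $-\delta/2$. In that case $V\le\lambda$ everywhere.

**Lemma 6.1.** *The samples are dense with probability at least $1-n^{-10}$. Also, $\mathbb E[V(\sigma_i)^2\mid s_i,s_j]=O(h^2)$.*

*Proof.* A cap of size $\ell$ has probability at least $(\ell/\Lambda)\min\{1,\ell^2/(2\delta)\}$. Since $nh\ge1$ and $nh^3\ge\delta$, a fixed cap of size $uh$ with $u\ge1/2$ is missed by $n-2$ samples with probability $e^{-\Omega(u)}$.

Every cap of size $\lambda$ contains one of $O(n)$ fixed caps of size $\lambda/2$. All heights exceed $-\delta/2$ with probability $(3/4)^n$. The first claim follows from the union bound.

For the second, suppose that $V(\sigma_i)>uh$ with $u\ge1$. The witnessing cap has size in $[2^muh,2^{m+1}uh)$ for some integer $m\ge0$. It contains one of $O(1)$ caps of size $2^{m-1}uh$ determined by $\sigma_i$ and $m$. Summing over $m$, and ignoring $s_i$ and $s_j$, gives conditional probability $O(e^{-\Omega(u)})$. ∎

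**Lemma 6.2.** *Suppose that $t(c)=\delta+R-\beta$, where $0<\beta\le\delta+R$. The open disk with center $c$ and radius $R$ contains the cap of size $\sqrt\beta/5$ whose interval is centered at $\sigma(c)$.*

*Proof.* A point $\langle\sigma,t\rangle$ of the cap satisfies $(\sigma-\sigma(c))^2\le\beta/100$ and $-\delta\le t(c)-t\le R-0.96\beta$. By Lemma 5.1, its squared distance from $c$ is at most
$$\max\{\delta^2,\ R^2-0.96R\beta\}+\beta/50<R^2.\qquad∎$$

### 6.2 Shape of the envelope

**Lemma 6.3.** *Suppose that the samples are dense. The envelope is a simple closed chain of circular arcs in the shell $\delta+R-25\lambda^2\le t\le\delta+R$. It has exactly one point at each position. The clockwise tangent of each arc, at any point $c$, makes an angle $O(\lambda)$ with $T(\sigma(c))$.*

*Proof.* Points of height at least $\delta+R$ are in no disk, so they belong to $E$. By Lemma 6.2, the disks cover all points with heights in $[0,\delta+R-25\lambda^2]$. Hence $E$ lies outside $F$, and its boundary lies in the shell.

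Let $q$ be a point of the shell within distance $R$ of a sample $s$. Then $\|q-s\|\ge t(q)-t(s)\ge R-25\lambda^2$. By Lemma 5.2, $q-s$ makes an angle $O(\lambda)$ with $N(\sigma(s))$, and hence with $N(\sigma(q))$.

So within the shell, each circle crosses the normals almost orthogonally, and moving inward along a normal never leaves a disk. The covered part of each normal is therefore an initial segment, whose upper end depends continuously on the position. The rest of that normal is connected to $\{t\ge\delta+R\}$, so it lies in $E$. ∎

### 6.3 Direction of a pole

**Lemma 6.4.** *Suppose that the samples are dense. Let $p$ lie in the band, and write $V=V(\sigma(p))$. The angle between $c(p)-p$ and $N(\sigma(p))$ is at most $40V$, and*
$$\delta-t(p)-25V^2\le\|p-c(p)\|-R\le\delta-t(p).$$
*The last inequality holds even if the samples are not dense.*

*Proof.* Write $c=c(p)$ and $r=\|p-c\|$, and let $\alpha$ be the angle. Since $\langle\sigma(p),\delta+R\rangle\in E$, we have $r\le\delta+R-t(p)\le0.12$. Lemma 6.3 gives $r\ge0.09$.

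Put $\beta=\delta+R-t(c)$. By Lemma 5.2,
$$\beta\ge(\delta+R-t(p)-r)+\alpha^2/64.$$
Both terms on the right are nonnegative, so it suffices to show that $\beta\le25V^2$.

Assume that $\beta>0$. By Lemma 6.2, there is an empty cap of size $\ell=\sqrt\beta/5$ centered at $\sigma(c)$. Also, $|\sigma(c)-\sigma(p)|\le\alpha/4\le2\sqrt\beta=10\ell$. Hence $\ell\le V$. ∎

## 7 Sorting

Suppose that points $p_i$ are given *margins* $e_i\ge0$. The pair $\{p_i,p_j\}$ is *close* if the distance along $F$ between their positions is at most $e_i+e_j$. A cyclic order *respects* the margins if every triple containing no close pair appears in the cyclic order of its positions.

**Lemma 7.1.** *Suppose that the samples are dense. Apply SORTING to points of the band whose heights differ by at most $H$. The result respects the margins $200H\,V(\sigma(p_i))$.*

*Proof.* Lift positions to the real line. By Lemmas 5.2 and 6.4, the position of a pole is within $10\lambda$ of that of its point, and we lift it accordingly. By Lemma 6.3, SORTING compares lifted points first by the positions of their poles and then by angle.

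It suffices to show that $p$ precedes $p'$ whenever $\sigma(p')-\sigma(p)$ exceeds the sum of their margins. We then apply this to the three consecutive gaps of a triple.

Let $c$ and $c'$ be the poles. The claim is immediate if $\sigma(p')-\sigma(p)>20\lambda$. So assume that the positions of $p,p',c,c'$ are all within $O(\lambda)$ of each other. Write $T$, $N$, and $V$ for the values at $\sigma(p)$. By symmetry, assume that $t(p)\le t(p')$.

The segment $pc$ makes an angle at most $50V$ with every normal that it crosses. So it reaches height $t(p')$ at a point $q$ with
$$\|q-p\|\le2H,\qquad|\sigma(q)-\sigma(p)|\le200HV.$$
Thus $\sigma(q)<\sigma(p')$. By Lemma 5.1, $p'-q$ makes an angle $O(\lambda)$ with $T$.

Since $q$ lies on $pc$, the point $c$ is also nearest to $q$ in $E$. Adding the inequalities $\|q-c\|^2\le\|q-c'\|^2$ and $\|p'-c'\|^2\le\|p'-c\|^2$ gives
$$(p'-q)\cdot(c'-c)\ge0.$$
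If $\sigma(c')<\sigma(c)$, Lemma 6.3 shows that $c'-c$ makes an angle $O(\lambda)$ with $-T$. This is a contradiction.

So either $\sigma(c')>\sigma(c)$, and we are done, or $c'=c$. In the latter case, $q-c$ is nearly parallel to $-N$ and $p'-q$ is nearly parallel to $T$. Hence $p'$ is counterclockwise from $q$ around $c$. Since $p$ and $q$ lie on the same ray from $c$, the point $p$ precedes $p'$. ∎

## 8 Sliding

In this section $\delta\ge n^{-2/7}$, so $w=(\delta^4/n)^{1/5}$. Put $\eta=w^2\ln^4n$. Direct substitution gives
$$\frac w\delta\le n^{-1/7},\quad\delta\lambda=o(w),\quad\lambda^2\le\eta=o(\delta),\quad\eta\lambda=o(\delta\theta),\quad\theta=\frac{\sqrt{nw}}{n\delta}.\tag1$$
For example, $\delta h/w=\delta^{8/15}n^{-2/15}$ and $w^2h/(\delta\theta)=\delta^{23/15}n^{-2/15}$.

### 8.1 Two random quantities

Fix a sample $s=s_i$. Let $\mathcal N$ be the part of the band with positions within $10w$ of $\sigma_i$.

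Let $Z$ be the supremum of
$$\big|\,\#\{\text{samples in }P\cap\mathcal N\}-n\Pr(P\cap\mathcal N)\,\big|$$
over all intersections $P$ of four half-planes. Here $\Pr$ denotes the distribution of one sample.

Let $G$ be the least number such that every subinterval of $[\sigma_i-10w,\sigma_i+10w]$ of length $w/8$ contains the position of a sample of height at least $\delta-G$. If there is no such number, set $G=2\delta$. Define
$$\zeta_i=\frac{Z+1}{n\delta}+\frac Gw.$$
These quantities do not refer to the frame. So we may use them although the frame depends on the samples.

**Lemma 8.1.** $\mathbb E[\zeta_i^2\mid s_i,s_j]=O(\theta^2)$.

*Proof.* The number of other samples in $\mathcal N$ has mean and variance $O(nw)$. Condition on this number and apply Lemma 5.3. The two fixed samples change each discrepancy by $O(1)$. Hence $\mathbb E[(Z+1)^2\mid s_i,s_j]=O(nw)$.

Each interval in the definition of $G$ contains one of 320 fixed intervals of length $w/16$. So $G>u\delta/(nw)$ has conditional probability $O(e^{-\Omega(u)})$. Now use $\theta=\sqrt{nw}/(n\delta)=\delta/(nw^2)$. ∎

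### 8.2 The frame

Assume from now on that the samples are dense. Lemma 6.4 and (1) give $\delta/2\le\Delta\le\delta$. Hence $w/2\le W\le w$ and $A=o(1)$.

For $|x|\le3W$, let $a(x)$ be the first coordinate of the unit normal at $(x,0)$. Thus $a(x)=\partial_xt(x,0)$, the function $a$ is 2-Lipschitz, and $\mathit{line}(x,a(x))$ is a true normal.

**Lemma 8.2.** *The following hold.*

1. *On $[-4W,4W]\times[-2\delta,2\delta]$, we have $|\sigma(x,y)-\sigma_i|\le2|x|+o(w)$ and $t(x,y)=\delta-\Delta+y+O(\eta)$. In particular, $B\subset\mathcal N$.*
2. *We have $|a(x)|\le A/2$, and every $\mathit{line}(x,b)$ crosses $B$ from bottom to top.*
3. *For $p\in B^\pm$, we have $t(p)=\min_{x\in I^\pm}\big(t(x,0)+\|p-(x,0)\|\big)$.*
4. *If $G<\Delta/2$, each of $B^\pm$ contains a sample of height at least $\delta-G$.*

*Proof.* We have $s=(0,y_s)$, where $y_s=\Delta-\mathit{depth}(s)\in[-\Delta,\Delta]$. By Lemma 6.4, the $y$-axis makes an angle $O(\lambda)$ with the normal at $s$. So positions on it, for $|y|\le2\delta$, are within $O(\delta\lambda)=o(w)$ of $\sigma_i$. This gives the bound on $\sigma(x,y)$.

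It follows that the normal at $(x,y)$ makes an angle at most $2|x|+O(\lambda)$ with the $y$-axis. Integrating $dt=N\cdot dp$ gives $t(x,y)=t(s)+y-y_s+O(\eta)$. By Lemma 6.4, $t(s)-y_s=\delta-\Delta+O(\lambda^2)$. The heights in $B$ therefore lie between $-\delta/2-o(\delta)$ and $3\delta/4+o(\delta)$. This proves (1) of the lemma.

For (2), we have $|a(x)|\le6W+O(\lambda)$, whereas $A\ge100W$ and $\lambda=o(A)$. Within $|y|\le\Delta/2$, each line drifts horizontally by at most $(1/2+o(1))W$ from $(x,0)$.

Next, consider a normal through a point of the rectangle with $|x|\le2.5W$. Over a vertical distance $2\delta$, it drifts by at most
$$2\delta\,(5W+O(\lambda))(1+o(1))<W/4.$$
So the normal through $p\in B^\pm$ meets the $x$-axis in $I^\pm$. At that crossing, the expression in (3) equals $t(p)$. Elsewhere it is at least $t(p)$, because $t$ is 1-Lipschitz. This proves (3).

For (4), the normals through the points $(x,0)$ with $|x\mp2W|\le W/4$ cover an interval of positions of length at least $W/4\ge w/8$. One of them carries a sample of height at least $\delta-G$. Its $y$-coordinate is between $\Delta/2-o(\delta)$ and $\Delta+o(\delta)$. By the drift bound, it lies in $B^\pm$. ∎

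### 8.3 Accuracy of the new point

**Lemma 8.3.** *If the samples are dense, the point $z_i$ satisfies*
$$|\sigma(z_i)-\sigma_i|=O(\delta\zeta_i),\qquad t(z_i)=\delta-\Delta+O(\eta).$$

*Proof.* The point $z=z_i$ lies on the $x$-axis with $|x|\le3W$. So Lemma 8.2(1) gives the height bound, and also $|\sigma(z)-\sigma_i|=O(w)=O(\delta A)$. We may therefore assume that $\zeta=\zeta_i$ is at most a sufficiently small constant times $A$. In particular, $G\le w\zeta<\Delta/2$.

*The balance of a true normal.* Define $m(x,b)$ like $\mathit{balance}(x,b)$, but replace the number of samples in each of the two trapezoids by $n$ times its probability. Then
$$|\mathit{balance}(x,b)-m(x,b)|\le2Z\le2n\delta\zeta.\tag2$$

The part of $B$ between two true normals is a union of pieces of normal segments. Each piece lies in the band and is bisected by the $x$-axis. The noise is uniform on each normal segment, so the upper and lower halves of this region have equal probability. Hence $m(x,a(x))$ is a constant $m_0$, independent of $x$.

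The double wedge in $B$ between $\mathit{line}(x,b)$ and $\mathit{line}(x,a(x))$ has area $\Theta(\delta^2|b-a(x)|)$. Its two halves change $m$ in the same direction, and the density is $\Theta(1/\delta)$. So there are constants $0<\kappa_1\le\kappa_2$ such that
$$\kappa_1\le\frac{m(x,b)-m_0}{n\delta\,(b-a(x))}\le\kappa_2\qquad(b\ne a(x)).\tag3$$

Put $K=2\kappa_2+3$ and $K'=(K+4)/\kappa_1$. Evaluate (2) and (3) at $b=a(x)\pm2\zeta$ and $b=a(x)\pm K'\zeta$. These values lie in $[-A,A]$ by our assumption on $\zeta$. Since the balance is monotone in $b$, the following hold at every grid point.

- (a) If $k\ge m_0+Kn\delta\zeta$, then $b_k\ge a+2\zeta$.
- (b) If $k\le m_0-Kn\delta\zeta$, then $b_k\le a-2\zeta$.
- (c) If $|k-m_0|\le(K+1)n\delta\zeta$, then $|b_k-a|\le K'\zeta$.

Between grid points, these bounds lose at most $1/n\le\zeta$.

*The choice of $k^*$.* Let $t_0=t(0,0)$. In case (a), integration gives
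$$\tau_k(x)\ge t(x,0)-t_0+\zeta W\ \text{ on }I^+,\qquad\tau_k(x)\le t(x,0)-t_0-\zeta W\ \text{ on }I^-.$$
All samples have height at most $\delta$. So parts (3) and (4) of Lemma 8.2 yield
$$M_k^+-M_k^-\ge(\delta-G+\zeta W)-(\delta-\zeta W)\ge\zeta w-G>0.$$
In case (b), the same argument gives $M_k^+<M_k^-$.

We have $n\delta\zeta\ge1$ and $|m_0|+Kn\delta\zeta=O(nw)=o(n)$. Thus $k^*$ exists and satisfies the hypothesis of (c).

*The position of $z$.* The true normal through $s$ meets the $x$-axis at distance $O(\delta\lambda)<W$ from the origin. By (c), the estimated line at the nearest grid point passes within $O(\delta\zeta+1/n)=O(\delta\zeta)$ of $s$. So does the chosen line.

By (c) again, a rotation of the chosen line about $z$ by an angle $O(\zeta)$ turns it into the true normal through $z$. Since $\|s-z\|=O(\delta)$, that normal also passes within $O(\delta\zeta)$ of $s$. The lemma follows because $\sigma$ is 2-Lipschitz. ∎

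## 9 Lower bounds

In this section $\delta\ge n^{-2}$. Thus $nw\ge1$ and $\theta\le w$.

### 9.1 A family of curves

Fix a smooth function $\varphi$ with compact support in $(0,1)$ and with $\varphi'=1$ on $[1/4,3/4]$. Let $\varepsilon>0$ be a small constant. For signs $\xi_1,\dots,\xi_m$, where $m=\lfloor1/w\rfloor$, define
$$u(x)=\varepsilon\theta w\sum_{j=1}^m\xi_j\,\varphi(x/w-j+1).$$
Then $|u|=O(\varepsilon\theta w)$, $|u'|=O(\varepsilon\theta)$, and $|u''|=O(\varepsilon\theta/w)=O(\varepsilon)$.

Let $\Gamma$ be the graph of $u$ over $[0,1]$, and let $F_\xi$ be the set of points at distance 1 from $\Gamma$. It consists of two offsets of $\Gamma$ joined by semicircles. *Slab $j$* is the region $(j-1)w<x<jw$.

**Lemma 9.1.** *For small $\varepsilon$, the curve $F_\xi$ has $f\equiv1$ and length less than 10. Under locally uniform sampling:*

1. *A sample falls in a given slab with a probability in $[w/5,w/4]$ that does not depend on the signs.*
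2. *Given that it falls in slab $j$, its density depends only on $\xi_j$. Its distribution outside all slabs does not depend on the signs.*
3. *Let $p_+$ and $p_-$ be the two conditional densities for a slab. For $k\le2nw$, the measure $\nu_k$ with density $\min\{p_+^{\otimes k},p_-^{\otimes k}\}$ has total mass at least $1/2$.*

*Proof.* For a point within distance 3 of $\Gamma$, the squared distance to $(x,u(x))$ is strictly convex in $x$. So that point has a unique nearest point on $\Gamma$. It follows that $F_\xi$ has empty tangent unit disks on both sides at every point. Also, $\Gamma$ lies in its medial axis. Hence $f\equiv1$, and the sampling is uniform.

The two offsets of an arc of $\Gamma$ together have twice its length. That length does not depend on the signs, and $|F_\xi|=2|\Gamma|+2\pi$. The boundaries of the slabs are normals, so the noise does not move a point across them. This gives (1) and (2).

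Let $\chi$ be the signed curvature of $\Gamma$. At signed distance $r$ from $\Gamma$, where $|r\mp1|\le\delta$, the density of a sample is
$$\frac1{2\delta|F_\xi|}\cdot\frac{1\mp\chi}{1-r\chi}=\frac{1+O(\varepsilon\delta\theta/w)}{2\delta|F_\xi|}.$$
Within a slab, the distance from $(x,y)$ to $\Gamma$ differs from $|y|$ by at most $\max|u|$. So the supports of $p_+$ and $p_-$ differ by a set of area $O(\varepsilon\theta w^2)$. Both densities are $\Theta(1/(\delta w))$ on their supports. Therefore
$$\int(\sqrt{p_+}-\sqrt{p_-})^2=O\Big(\frac{\varepsilon^2\delta^2\theta^2}{w^2}+\frac{\varepsilon\theta w}\delta\Big)=O\Big(\frac\varepsilon{nw}\Big),$$
where we used $w^5\ge\delta^4/n$.

The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. So $\nu_k$ has mass $1-O(\sqrt\varepsilon)$. ∎

Fix such an $\varepsilon$. In each slab, let $Q$ be the product of the middle fifth of its $x$-range with $[1-\delta/2,1+\delta/2]$. For small $\varepsilon$, this rectangle lies in both supports, because $\theta w\le\delta$. Its points project to the linear part of the bump, because $\theta\le w$.

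Under the sign $\pm$, the true order on $Q$ is thus the order of $x\pm\varepsilon\theta y$. Call two points of $Q$ *ambiguous* if
$$|x-x'|<\varepsilon\theta\,|y-y'|.$$
An ambiguous pair has opposite orders under the two signs. Put $q=\delta\theta/w$. Under $\min\{p_+,p_-\}^{\otimes2}$, the ambiguous pairs have measure $\Omega(q)$. Under $p_+$, the points ambiguous with any given point have measure $O(q)$.

### 9.2 Unavoidable errors

**Lemma 9.2.** *Choose the signs independently and uniformly. Every algorithm makes $\Omega(\Phi)$ inversions and $\Omega(\min\{n,\Phi\})$ wrong successors in expectation. If $\delta n^{5/4}\to\infty$, it returns the true order with probability tending to 0.*

*Proof.* Fix the random bits of the algorithm, and condition on which samples lie in which slabs. The slabs, with their signs and samples, are then independent.

Call a slab *typical* if its number $k$ of samples satisfies $\max\{2,nw/10\}\le k\le2nw$. This number is binomial with mean in $[nw/5,nw/4]$, and $nw\ge1$. So the expected number of typical slabs is $\Omega(1/w)$. If $\delta\ge n^{-5/4}$, then $nw\ge n^{1/4}$, and a Chernoff bound shows that all slabs are typical with probability tending to 1.

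Consider a typical slab, and fix everything outside it. Suppose that a question has different answers under the two signs whenever the samples of the slab lie in a set $\mathcal A$. Then the algorithm answers wrongly with probability at least $\nu_k(\mathcal A)/2$. To bound this, we use
$$\nu_k\ge\min\{p_+,p_-\}^{\otimes2}\otimes\nu_{k-2}.\tag4$$

*Inversions.* Let $\mathcal A_{ab}$ be the event that samples $a$ and $b$ of the slab are ambiguous. By (4) and Lemma 9.1, $\nu_k(\mathcal A_{ab})=\Omega(q)$. If $s_1$ is outside the slab, this pair is an inversion with probability $\Omega(q)$. Summing over pairs and typical slabs gives
$$\Omega\big(w^{-1}(nw)^2q\big)=\Omega(\Phi).$$

*Successors.* Let $\varepsilon'$ be a small constant. Require that samples $a$ and $b$ lie in $Q$, that $y_b-y_a\ge\delta/4$, and that
$$0<(x_b-x_a)+\varepsilon\theta(y_b-y_a)<\min\{\varepsilon'/n,\ \varepsilon\theta\delta/4\}.$$
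Such pairs are ambiguous and have measure $\Omega(\min\{\varepsilon'/n,\delta\theta\}/w)$.

Require also that no other sample lies between them under the sign $+$. Under $p_+^{\otimes(k-2)}$, this fails with probability $O(k\varepsilon'/(nw))\le1/4$. So it holds on a set of $\nu_{k-2}$-measure at least $1/4$.

On the resulting event, $b$ is the successor of $a$ under $+$ but not under $-$. For fixed $a$, these events are disjoint as $b$ varies. By (4), the expected number of wrong successors is
$$\Omega\big(w^{-1}(nw)^2\min\{1/n,\delta\theta\}/w\big)=\Omega(\min\{n,\Phi\}).$$

*Exact order.* Let $\mathcal A$ be the union of the $\mathcal A_{ab}$ over the first $k'$ samples of the slab, where
$$k'=\min\{k,\max\{2,\lfloor\varepsilon''/\sqrt q\rfloor\}\}$$
and $\varepsilon''$ is a small constant. Two distinct events $\mathcal A_{ab}$ intersect in $\nu_k$-measure $O(q^2)$, since $\nu_k\le p_+^{\otimes k}$. The Bonferroni inequality gives
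$$\nu_k(\mathcal A)=\Omega(k'^2q)=\Omega(\min\{1,k^2q\}).$$

When $\mathcal A$ occurs, at most one sign of this slab is consistent with the output. To see this, consider an ambiguous pair together with a sample outside the slab. Given all samples, the signs are independent. So the conditional probability of success is at most the product, over the slabs in which $\mathcal A$ occurs, of the larger posterior probability of a sign.

The factors are independent, counting a factor 1 when $\mathcal A$ fails, and each has expectation $1-\nu_k(\mathcal A)/2$. When all slabs are typical, the probability of success is therefore at most
$$\exp\big(-\Omega(\min\{1/w,\Phi\})\big).$$
This tends to 0 if $\delta n^{5/4}\to\infty$. ∎

## 10 Classical reconstructions

*Proof of Theorem 4.1.* Take $\lfloor n|F|\rfloor$ disjoint arcs of length $1/n$. Each contains exactly four positions with probability $\Theta(1)$. Moving one sample changes the number of such arcs by at most two. By the bounded differences inequality, there are $\Omega(n)$ of them with probability tending to 1.

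Condition on which samples belong to which arcs. Different arcs are then independent. Within an arc, the positions have density $\Theta(n)$ and the heights are uniform. Denote the four samples of an arc, in order, by $p_1,\dots,p_4$. Call a sample *low* if $t\le-0.9\delta$, *high* if $t\ge0.9\delta$, and *central* if $|t|\le0.1\delta$. Put $b=\min\{\delta,1/n\}/100$.

(1) With probability $\Omega((nb)^2)$, the four samples are low, high, low, high, and $\sigma(p_3)-\sigma(p_1)\le b$. Since $n(nb)^2\to\infty$, some arc has this pattern with probability tending to 1.

Consecutive points of the pattern are at least $1.8\delta$ apart, whereas $\|p_1-p_3\|\le0.12\delta$. So the nearest neighbor of $p_3$ is neither $p_2$ nor $p_4$.

Now exchange $p_2$ and $p_3$ in the tour. Let $p'=\langle\sigma(p_3),t(p_4)\rangle$ and $v=p_4-p'$. Then $\|p_2-p_4\|\le\|v\|+0.12\delta$. By Lemma 5.1, $v$ makes an angle $O(1/n)$ with $T(\sigma(p_3))$. Projecting $p_4-p_3$ onto $v$ gives $\|p_3-p_4\|\ge\|v\|-O(\delta/n)$. The exchange therefore shortens the tour by
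$$\|p_1-p_2\|-\|p_1-p_3\|+\|p_3-p_4\|-\|p_2-p_4\|\ge1.5\delta.$$

(2) With probability $\Omega((nb)^3)$, the four samples are central, low, high, central, and $\sigma(p_4)-\sigma(p_1)\le b$. Since $n(nb)^3\to\infty$, some arc has this pattern with probability tending to 1.

Use coordinates with origin $\gamma(\sigma(p_1))$ and axes $T$ and $N$. By Lemma 5.1, all four points satisfy $|x|\le0.02\delta$ and $|y-t|\le0.01\delta$. Hence $p_1$ and $p_4$ lie strictly inside the disk with diameter $p_2p_3$.

The level sets of $\sigma$ are straight, so every point of the segment $p_2p_3$ has position between $\sigma(p_2)$ and $\sigma(p_3)$. In this neighborhood, $\sigma$ increases along horizontal lines. The horizontal lines through $p_1$ and $p_4$ both meet the segment. It follows that $p_1$ lies to its left and $p_4$ to its right.

Any disk with $p_2$ and $p_3$ on its boundary contains one open half of the diametral disk. So it has $p_1$ or $p_4$ in its interior, and $p_2p_3$ is not a Delaunay edge. ∎

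## 11 Finale

*Proof of the Main Theorem.* We first bound the errors. Put $e=\delta\theta$ if $\delta\ge n^{-2}$, and $e=\delta/n$ otherwise. Then $n^2e\le\Phi+1/n$. Suppose that the samples are dense.

If $\Delta<n^{-2/7}$, then $\delta<2n^{-2/7}$, since $\Delta\ge\delta/2$ whenever $\delta\ge n^{-2/7}$. Hence $\delta h=O(e)$. By Lemma 7.1, the output respects the margins $400\delta V(\sigma_i)$.

If $\Delta\ge n^{-2/7}$, then $\delta\ge\Delta$ and Section 8 applies. By Lemma 8.3, the $z_i$ lie in the band and their heights differ by $O(\eta)$. Lemmas 7.1 and 8.3 show that the output, as an order on the samples, respects margins $O(\delta\zeta_i+\eta\lambda)$. By equation (1), $\eta\lambda=o(e)$.

Lemmas 6.1 and 8.1 now give random variables $X_i$, with $\mathbb E[X_i^2\mid s_i,s_j]=O(1)$, such that the output respects the margins $eX_i$ whenever the samples are dense. (If both cases can occur for the given $\delta$, add the two margins.)

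Let $d$ be the distance along $F$ between $\sigma_i$ and $\sigma_j$. Its density is at most $2\Lambda$. A close pair satisfies $d\le2eX_i$ or $d\le2eX_j$. Applying Markov's inequality conditionally on $s_i$ and $s_j$ gives
$$\Pr(\{s_i,s_j\}\text{ is close})=O\big(\mathbb E\min\{1,e^2/d^2\}\big)=O(e).$$

If $\{s_i,s_j\}$ is an inversion, the triple $\{s_1,s_i,s_j\}$ contains a close pair. If neither a sample nor its true successor belongs to a close pair, every triple containing both is ordered correctly, so that successor is correct. Thus both expected error counts are $O(n^2e)$. The event that the samples are not dense adds at most $n^{-8}$.

Next we bound the running time. The envelope has $O(n)$ arcs and can be computed from the Voronoi diagram in $O(n\log n)$ time [11].

The pole of a sample $s$ can be taken to be a vertex of the envelope. Indeed, suppose that it is interior to an arc. Then $s$ lies on the ray from the pole through the center of that arc, at distance at least $R$ from the pole. If the distance exceeded $R$, nearby points of the arc would be closer to $s$. So $s$ is the center, and an endpoint of the arc is equally near.

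Point location in the Voronoi diagram of the vertices therefore finds all poles in $O(n\log n)$ time. Since $\Delta\le\delta$ always holds, no point slides if $\delta<n^{-2/7}$.

Otherwise, each sample requires $O(n)$ values of $k$ and $O(n)$ grid points. Each $b_k(x)$ is found by sorting directions about $(x,0)$. Each minimum in LEVELING reduces to $O(n)$ elementary convex minimizations, because $\tau_k$ is piecewise linear. The total time is polynomial in the real RAM model with roots. This proves part 1.

Part 2 follows from Lemma 9.2, since the worst case over the curves $F_\xi$ is at least as bad as their average. The same lemma gives the negative half of part 3. For the positive half, $\delta n^{5/4}\to0$ implies $\Phi\to0$, and any incorrect order has an inversion. ∎

## 12 Conclusion

Under uniform normal noise of amplitude at most $1/100$, the order of the samples is a meaningful target. For a single curve of bounded length and local feature size at least 1, we have determined how accurately it can be recovered. Exact recovery remains possible at noise levels that rule out both the shortest tour and the Delaunay edges.

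Our lower bounds are worst-case statements over curves with Lipschitz tangents. Bounds on higher derivatives may raise the threshold $n^{-5/4}$, and we do not determine by how much. Theorem 4.1 shows only where the classical methods fail, and we have not proved that its exponents are tight. It also remains open whether $\Theta(n^{7/5})$ inversions can be achieved in near-linear time, and whether our bounds extend to all $\delta<1$.

## Appendix

### Proof of Lemma 5.1

We have $v=\int_\sigma^{\sigma'}J(\varsigma)\,T(\varsigma)\,d\varsigma$, where $0.8\le J\le1.2$. The angle between $T(\varsigma)$ and $T(\sigma)$ is at most $|\varsigma-\sigma|$. Integration gives the first two bounds, and also $|v\cdot T(\sigma)|\ge0.8\ell\cos(1/2)\ge\ell/2$ with the stated sign.

Finally, $\langle\sigma',t'\rangle-\langle\sigma,t\rangle=v+(t'-t)N(\sigma)$. Its squared length is at most
$$(t'-t)^2+2(0.4)(0.6)\ell^2+1.44\ell^2\le(t'-t)^2+2\ell^2.\qquad∎$$

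### Proof of Lemma 5.2

Let $o=\langle\sigma(p),-1\rangle$ and $d=\|p-o\|=1+t(p)$. The law of cosines gives
$$\|c-o\|^2=(d+r)^2-2dr(1-\cos\alpha).$$
Since $t$ is 1-Lipschitz and $t(o)=-1$,
$$t(c)\le-1+\|c-o\|\le t(p)+r-\frac{dr}{d+r}(1-\cos\alpha).$$
Now $d\ge0.99$, $0.09\le r\le0.12$, and $1-\cos\alpha\ge2\alpha^2/\pi^2$. So the subtracted term is at least $\alpha^2/64$.

A point of $pc$ at distance $r'$ from $p$ is within $r'\alpha$ of $p+r'N(\sigma(p))$, which has position $\sigma(p)$. The segment joining these two points stays in the region where $\sigma$ is 2-Lipschitz. Their positions therefore differ by at most $0.24\alpha$. ∎
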